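\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dt}{\Delta t}

\title{SEGNO Revisited: Sharp Bounds for Learning Accelerations\\ from a Position Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order Neural ODEs such as SEGNO learn an acceleration field by unrolling an integrator with step $\dt$ and matching positions after a lag $T$. The existing estimate of the acceleration error in terms of the loss $\cL$ is $O(\dt+\cL/\dt)$. It has two weaknesses: (1) it diverges when the solver is refined; (2) it requires analytic fields, an unspecified small lag, and control of the loss away from the trajectory. We prove bounds that are uniform in the number of solver steps and use the loss on the trajectory alone. Up to a term exponentially small in the length of that trajectory, the error is $O(\dt+\sqrt{\cL})$ for Lipschitz fields, $O(\dt+\cL^{s/(s+1)})$ for fields of smoothness $s$, and $O(\dt+\cL\log(1/\cL))$ for analytic fields. Lower bounds show that these rates are optimal and that the exponential term is necessary. For a $\Lambda$-Lipschitz network the bounds hold when $T\sqrt\Lambda\le1$. For a conservative network they hold up to a sharp threshold, which tends to the Nyquist limit $T\sqrt\Lambda=\pi$. For smooth conservative networks and stationary data, we also obtain mean-square recovery at every nonresonant lag, however large.
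\end{abstract}

\section{Introduction}

Second-order Neural Ordinary Differential Equations (Neural ODEs) \citep{chen18,norcliffe20} are a natural model for N-body systems. In SEGNO \citep{liu24}, an equivariant graph network $f_\theta$ represents the acceleration, and $\tau$ Euler steps of size $\dt=T/\tau$ carry the input state to a predicted position. Only this last position is supervised. A physical reading of the trained network therefore depends on whether a small position loss forces $f_\theta$ to be close to the true acceleration $f$. The main theorem of \citet{liu24} addresses this question with an error bound $O(\dt+\cL/\dt)$, derived from the first-order theory of \citet{zhu22}.

Two issues remain. First, the bound suggests that a finer solver amplifies the loss, and no choice of $\dt$ makes it better than $\sqrt{\cL}$. Second, the underlying theory expands both flows in powers of the step. It needs analytic fields and a loss measured on a complex neighborhood, and both its constants and its admissible lags depend on $\tau$. It thus leaves open the usual situation in which the dataset fixes $T$ and the user increases $\tau$.

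In this work, we determine the optimal dependence on $\dt$ and $\cL$ at a fixed lag. We join each true position to the true position one lag later by an orbit of the learned solver, and compare consecutive orbits. For general networks this gives a contraction, and for conservative networks it gives an almost monotone action. The resulting bound (Theorem~\ref{thm:main}) has no factor $1/\dt$, applies to Lipschitz networks, and has constants independent of $\tau$ and of the dimension. It also shows that the unobserved positions and velocities have errors linear in the loss. For conservative networks, an action identity further replaces the small-lag condition by nonresonance (Theorem~\ref{thm:any}). Explicit examples prove the sharpness of the rates and of the conservative threshold.

\section{Background}

\paragraph{System and solver}
We stack the coordinates of all particles in $q(t)\in\R^d$, keep the static node features fixed, and assume $\ddot q=f(q)$. The model iterates the symplectic Euler scheme
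\begin{equation}\label{eq:euler}
\hat v_{k+1}=\hat v_k+\dt\,f_\theta(\hat x_k),\qquad \hat x_{k+1}=\hat x_k+\dt\,\hat v_{k+1}
\end{equation}
from $(\hat x_0,\hat v_0)=(x,v)$ and returns $\hat Q(x,v)=\hat x_\tau$. The loss and the acceleration error at time $t$ are
\[
\ell(t)=\frac1T\big\|\hat Q(q(t),\dot q(t))-q(t+T)\big\|,\qquad w(t)=f_\theta(q(t))-f(q(t)).
\]
We place the time of interest at $t=0$ and write $\cL=\sup_{|t|\le H}\ell(t)$, where $H$ is the supervised horizon. A random trajectory on $\R$ is \emph{stationary} if its law is invariant under time shifts, as for equilibrium data. In that case we write $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$ and $\cL_2=\|\ell(0)\|_{L^2}$.

\paragraph{Existing bound}
Theorem 4.3 of \citet{liu24} assumes that the true and learned acceleration and velocity fields are analytic and bounded on tubes around the trajectory, and that $T$ is below some $T_0$. Its conclusion is
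\begin{equation}\label{eq:old}
\|w(t)\|_\infty\le O(\dt+\cL_{\rm tube}/\dt),
\end{equation}
where $\cL_{\rm tube}$ is the supremum of the loss over starting points in a tube. We take all rollouts to start from the true velocity, as the initial conditions of that paper prescribe. Our arguments are independent of its proof.\footnote{That proof (Appendix A.4 there) absorbs a term $6m_1/\dt$, with $m_1$ a bound on the velocity, into the right side of Eq.~\ref{eq:old}. Section~\ref{sec:lower} shows which corrections the statement needs.}

\paragraph{Assumptions}
Except in Proposition~\ref{pro:unique} and Theorem~\ref{thm:any}, we assume the following. The trajectory is defined on $[-H,H+T]$ with $H\ge4T$. Along it, $\|f\|$ and $\|f_\theta\|$ are at most $M$, and $t\mapsto f(q(t))$ is $J$-Lipschitz. The network $f_\theta:\R^d\to\R^d$ is $\Lambda$-Lipschitz and satisfies one of two conditions:
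\begin{itemize}
\item[(G)] \emph{General network.} The norm on $\R^d$ is arbitrary, and $\Lambda T^2\le1$.
\item[(C)] \emph{Conservative network.} The norm is Euclidean, $f_\theta=-\nabla U$, and for some $\epsilon\in(0,1)$,
\[
\Lambda\le(1-\epsilon)\Lambda_\tau,\qquad \Lambda_\tau=\frac4{\dt^2}\sin^2\frac{\pi}{2(\tau+1)}.
\]
\end{itemize}
Here $\Lambda_\tau T^2\le\pi^2$, and $\Lambda_\tau T^2\to\pi^2$ as $\tau\to\infty$. The true field need not be conservative. Under (G) with the maximum norm, it suffices that $f_\theta$ be $\Lambda$-Lipschitz on a set containing the trajectory and the rollouts, since each coordinate then extends to $\R^d$ with the same constant.

The positive constants $C$ and $\gamma$ are absolute under (G) and depend only on $\epsilon$ under (C). A subscript $s$ indicates further dependence on $s$.

\section{Connecting-Orbit Framework}

In this section, we turn the position loss into a correction of the initial velocity. An \emph{orbit} is a sequence $(y_k)_{k\in\mathbb Z}$ with
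\begin{equation}\label{eq:orbit}
y_{k+1}-2y_k+y_{k-1}=\dt^2f_\theta(y_k).
\end{equation}
The rollout in Eq.~\ref{eq:euler} is the orbit with $y_0=x$ and $y_{-1}=x-\dt\,v$. We work instead with the orbit that reaches the target exactly.

\begin{lemma}\label{lem:connect}
For $|t|\le H$ there is a unique $p(t)$ with $\hat Q(q(t),p(t))=q(t+T)$. It is continuous in $t$, and $\|p(t)-\dot q(t)\|\le C\ell(t)$.
\end{lemma}

The velocities $p(t)$ and $p(t+\dt)$ belong to different orbits, which leads to the central question: \emph{does $p$ itself obey the learned equation of motion?} It does so approximately, and the error contains no negative power of $\dt$.

\begin{proposition}\label{pro:key}
For $|t|\le H/2$,
\[
\Big\|\frac{p(t+\dt)-p(t)}{\dt}-f_\theta(q(t))\Big\|\le C\Big(\frac{M\dt+\cL}{T}+Me^{-\gamma H/T}\Big).
\]
\end{proposition}

Appendices~\ref{app:connect} and~\ref{app:key} contain the proofs. Together, the two statements express $w$ as a small function plus the difference quotient of a function of size $\cL$. Bounding that quotient term by term gives $\cL/\dt$. Integrating it in time removes the factor $1/\dt$.

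\section{Error Analysis}

We first identify what zero loss determines, and then quantify the effect of a positive loss and a positive step.

\subsection{Solution Uniqueness}

Let $Q(x,v)$ be the position at time $T$ of the exact solution of $\ddot y=f_\theta(y)$ with initial state $(x,v)$, and let $K=\partial Q/\partial v$. We call a state \emph{resonant} if $K$ is singular there.

\begin{proposition}\label{pro:unique}
Let $T>0$ be arbitrary, let $f$ be locally Lipschitz, and let $f_\theta=-\nabla U$ be Lipschitz and $C^1$. Suppose that $Q$ equals the true position at time $T$ on a bounded open set $Z$ of states that is invariant under the true flow. Then $K(x,v)(f_\theta(x)-f(x))=0$ on $Z$. If $U$ is real analytic and $\det K\not\equiv0$, then $f_\theta(x)=f(x)$ for all $(x,v)\in Z$.
\end{proposition}

Appendix~\ref{app:unique} contains the proof. An equilibrium is resonant exactly when the Hessian of $U$ has an eigenvalue $(k\pi/T)^2$ with $k$ a positive integer. Hence, if the model has an equilibrium, $\det K\not\equiv0$ for all lags outside a discrete set.

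\subsection{Approximation Ability}

\subsubsection{Bound of Acceleration}

Our main result is the following.

\begin{theorem}\label{thm:main}
Assume (G) or (C), and set
\[
D=\Big(\frac MT+J\Big)\dt+\frac{\cL}{T}+Me^{-\gamma H/T}.
\]
\begin{itemize}
\item[(a)] Every interval $I\subset[-H/2,H/2]$ satisfies $\big\|\int_Iw(t)\,dt\big\|\le C(\cL+D|I|)$.
\item[(b)] Let $s=m+\alpha\ge1$, with $m$ an integer and $0<\alpha\le1$. If $w^{(m)}$ is $\alpha$-H\"older on $[0,T]$ with constant $B$, then
\[
\|w(0)\|\le C_s\Big(D+B^{\frac1{s+1}}\cL^{\frac s{s+1}}\Big).
\]
\item[(c)] Let $0<\rho\le H$. If $w$ equals its Taylor series on $(-\rho,\rho)$ and $\|w^{(k)}(0)\|\le B\,k!\,\rho^{-k}$ for all $k\ge0$, then
\[
\|w(0)\|\le C\Big(D+\frac{\cL}{\rho}\log\Big(e+\frac{B\rho}{\cL}\Big)\Big).
\]
\end{itemize}
For a stationary trajectory that satisfies the hypotheses almost surely for every $H$, the same bounds hold in $L^2$, with $\cL_2$ in place of $\cL$ and without the exponential term.
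\end{theorem}

Appendix~\ref{app:main} contains the proof. The case $s=1$ needs no extra hypothesis, since one can take $B=J+\Lambda\sup_{[0,T]}\|\dot q\|$. For a fixed lag, $\cL\le1$ and $H\ge\gamma^{-1}T\log\tau$, it gives $O(\dt+\sqrt{\cL})$. As $2\sqrt{\cL}\le\dt+\cL/\dt$, this weakest case already yields the rate in Eq.~\ref{eq:old}. For fields that are analytic and bounded on a complex tube, Cauchy's estimates supply the hypothesis of (c), and the rate becomes $O(\dt+\cL\log(e/\cL))$.

For conservative networks, recovery continues beyond the range of (C).

\begin{theorem}\label{thm:any}
Let $T>0$ be arbitrary and let $s\ge1$ be an integer. Suppose that $f$ and $f_\theta=-\nabla U$ are $C^{s+1}$ and that $f_\theta$ is Lipschitz. Let the trajectory be stationary, with states in a compact set $Z$ that contains no resonant state. Then
\[
\|w(0)\|_{L^2}\le C'\Big(\dt+\cL_2^{\frac s{s+1}}\Big).
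\]
The constant $C'$ depends only on $T$, $s$, $Z$, $\sup_Z\|K^{-1}\|$, and bounds on the two fields and their derivatives. In particular, it is independent of $\tau$.
\end{theorem}

Appendix~\ref{app:any} contains the proof. The theorem covers, for instance, small oscillations about a nonresonant equilibrium, even when one lag spans many periods.

\subsubsection{Bound of Trajectory}

The intermediate iterates of the solver receive no supervision. Corollary 4.4 of \citet{liu24} bounds their position error by $O(\dt)$ when the loss is negligible. We obtain a bound for every value of the loss, which also covers the velocities.

\begin{corollary}\label{cor:traj}
Assume (G) or (C). The rollout from $(q(0),\dot q(0))$ satisfies, for $0\le k\le\tau$,
\[
\frac1T\|\hat x_k-q(k\dt)\|+\|\hat v_k-\dot q(k\dt)\|\le C\big(M\dt+\cL+MTe^{-\gamma H/T}\big).
\]
\end{corollary}

Appendix~\ref{app:traj} contains the proof. The dependence on $\cL$ is linear even for Lipschitz networks, so the latent trajectory is recovered at a better rate than the acceleration.

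\section{Examples}

\subsection{Lower Bounds}\label{sec:lower}

Each of the three sources of error in Theorem~\ref{thm:main} occurs already for constant networks.

\begin{proposition}\label{pro:lower}
Let $d\ge2$ and $T=M=J=B=\rho=1$, with the Euclidean norm. There is an absolute $\beta>0$ with the following property. For every $s\ge1$, $\tau\ge1$, $H\ge4$ and $0<L\le1$, some system and some constant $f_\theta$ satisfy the hypotheses of Theorem~\ref{thm:main}(b), have $\cL\le L$, and obey
\[
\|w(0)\|\ge c_s\big(\dt+L^{\frac s{s+1}}+e^{-\beta H}\big),
\]
where $c_s>0$ depends only on $s$. The same holds for Theorem~\ref{thm:main}(c), with $L\log(e/L)$ as the middle term and an absolute constant.
\end{proposition}

Appendix~\ref{app:lower} contains the constructions. They are analytic and keep their loss bounds on every real tube around the trajectory, so they apply to $\cL_{\rm tube}$ as well. One has zero loss and error $M/(\tau+1)$ for every $T$. Another has zero loss and a positive error independent of $\tau$. Thus the constant in Eq.~\ref{eq:old} can be uniform neither in $T$ nor in $\tau$, and the terms $M\dt/T$ and $Me^{-\gamma H/T}$ in $D$ are necessary corrections.

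\subsection{Ablation of the Hypotheses}

\paragraph{Lag and conservativity}
Neither the threshold nor the gradient structure in (C) can be relaxed.

\begin{proposition}\label{pro:threshold}
Let $T=1$ and $d\ge2$. In each of the following cases there are a fixed linear $f$, a fixed periodic trajectory, and linear networks $f_\theta$ such that $\sup_{t\in\R}\ell(t)=O(\dt)$ as $\tau\to\infty$, while $\|w(0)\|$ stays bounded away from zero:
(i) $f_\theta$ is conservative and $\Lambda=\Lambda_\tau$;
(ii) $f_\theta$ is not conservative, does not depend on $\tau$, and has $\Lambda<\pi^2$.
\end{proposition}

Appendix~\ref{app:threshold} contains the proof. Resonance must also be excluded in Theorem~\ref{thm:any}: at $T=1$, the fields $-k^2\pi^2x$ and $-(k+2)^2\pi^2x$ have the same position map for every integer $k\ge1$.

\paragraph{Second-order structure}
Theorem~\ref{thm:main} has no analog for first-order models. Following an example of \citet{zhu22}, the velocity fields $(1,A\sin(2\pi x_1/T))$ and $(1,0)$ have the same time-$T$ map, and Euler's method is exact for the second. The loss vanishes everywhere and the error is $A$, however small $A$ and $\dt$ are. A first-order loss averages the error over the lag with a constant weight, which annihilates this oscillation. A second-order position loss uses the decreasing weight $T-t$, which annihilates no real frequency.

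\section{Related Work}

The closest results are those of \citet{liu24} and \citet{zhu22}. For a Runge--Kutta method of order $r$, the latter bound the error of a first-order Neural ODE by a multiple of $\dt^r$ plus $\frac{e}{e-1}$ times the loss. Their loss involves the full state and is a supremum over a complex ball, and their constants and maximal lag depend on the number of steps. \citet{zhu23} extend this analysis to unrolled implicit schemes. \citet{zhu20} conjectured that real and complex domains make no essential difference. For the problem studied here, Theorem~\ref{thm:main}(c) and Proposition~\ref{pro:lower} show that a real loss suffices and costs exactly one logarithm. Further analyses treat linear multistep methods \citep{keller21}, kernel estimators of inverse modified Hamiltonians \citep{hu26}, and velocity matching \citep{farenga26}. Their discretization errors are governed by the sampling step, whereas ours vanishes at a fixed lag.

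A second line of research concerns identifiability. \citet{zeng22} give a sampling theorem that excludes aliasing of the full flow, and \citet{schotz24} use aliasing to prove lower bounds for equally spaced observations. \citet{pan26} obtain a square-root modulus for Lipschitz fields when whole solution curves are close. In our setting only endpoints are compared, and closeness of the curves is a conclusion.

Several of our tools are classical. Solving a two-point problem by contraction goes back to Picard. Telescoping over neighboring orbits is a two-point version of Lady Windermere's fan \citep{hairer93}, and the benefit of a decreasing weight is the mechanism of the Enestr\"om--Kakeya theorem. The discrete action is that of variational integrators \citep{marsden01}, and our comparison of actions is modeled on the Weierstrass excess function. Energy identities for inverse problems go back to \citet{mukhometov77}; \citet{jollivet06} uses such estimates for Newton's equation with boundary data at a fixed energy. The last step of Theorem~\ref{thm:main} is an interpolation of Landau--Kolmogorov type.

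\section{Conclusion}

We have found the optimal rates at which a position loss controls the acceleration learned by a second-order Neural ODE, uniformly in the number of solver steps. For conservative networks we have also found the sharp Lipschitz threshold and proved recovery at nonresonant lags beyond it. Three questions remain open: (1) the best threshold for $\Lambda T^2$ among general networks, which our results place in $[1,\pi^2)$; (2) the best value of the decay constant $\gamma$; (3) the statistical rate when the loss is known only on finitely many noisy pairs.

\appendix
\section{Proofs}

We write $h=\dt$ and $F=h^2f_\theta$. Under (G) or (C), $F$ is Lipschitz with constant $\kappa=\Lambda h^2\le\pi^2/\tau^2$. For a sequence $z$, put $\partial z_k=z_{k+1}-z_k$ and $\partial^2z_k=z_{k+1}-2z_k+z_{k-1}$. We use two classical inequalities.
\begin{itemize}
\item \emph{Discrete Wirtinger inequality} \citep{fan55}. In the Euclidean norm, if $u_0=u_n=0$, then $\sum_{k<n}\|\partial u_k\|^2\ge4\sin^2(\frac\pi{2n})\sum_{k<n}\|u_k\|^2$.
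\item \emph{Bernstein's inequality.} A trigonometric polynomial $\Gamma$ of degree at most $n$ satisfies $\sup|\Gamma'|\le n\sup|\Gamma|$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:connect}}\label{app:connect}

\begin{lemma}\label{lem:two}
Any two points are the values $y_0,y_\tau$ of a unique orbit. Moreover, if a sequence satisfies $\|\partial^2z_k\|\le\kappa\|z_k\|+r$ for $0<k<\tau$, then
\[
\max_{0\le k<\tau}\|\partial z_k\|\le C\Big(\frac{\|z_0\|+\|z_\tau\|}{\tau}+\tau r\Big).
\]
\end{lemma}

\begin{proof}
The case $\tau=1$ is immediate. Otherwise, let $G$ invert $-\partial^2$ on $\{1,\dots,\tau-1\}$ with zero boundary values. Let $|z|_*$ be the maximum of $\|z_k\|$ over these indices under (G), and the root mean square under (C). The matrix $G$ has nonnegative entries and row sums $k(\tau-k)/2$, so under (G) its operator norm is at most $\tau^2/8$. Under (C) its norm is $(4\sin^2\frac\pi{2\tau})^{-1}\le\tau^2/4$. Hence $\kappa\|G\|$ is at most $1/8$ or $1-\epsilon$, respectively.

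Every sequence satisfies $z=\bar z-G\partial^2z$, where $\bar z$ interpolates its endpoints linearly. The two-point problem is therefore the fixed-point equation of the contraction $y\mapsto\bar y-GF(y)$. Its solution extends uniquely to $\mathbb Z$ by Eq.~\ref{eq:orbit}.

The same representation gives $|z|_*\le C(\|z_0\|+\|z_\tau\|+\tau^2r)$. Each $\partial z_k$ differs from the mean difference $(z_\tau-z_0)/\tau$ by at most $\sum_{0<i<\tau}\|\partial^2z_i\|\le\tau(\kappa|z|_*+r)$. This proves the estimate.
\end{proof}

Let $y$ be the orbit from $q(t)$ to $q(t+T)$. Then $p(t)=(y_0-y_{-1})/h=(\partial y_0-F(y_0))/h$ exists and is unique. The difference of two orbits satisfies Lemma~\ref{lem:two} with $r=0$, so $p$ is continuous. The difference $z$ of $y$ and the rollout from $(q(t),\dot q(t))$ has $z_0=0$, $\|z_\tau\|=T\ell(t)$ and $\partial z_0=h(p(t)-\dot q(t))$. Hence $\|p(t)-\dot q(t)\|\le C\ell(t)$. \qed

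\subsection{Proof of Proposition~\ref{pro:key}}\label{app:key}

The proof has three parts. We derive identities for the orbits connecting an arbitrary sequence. We then show, separately under (G) and (C), that their initial mismatches control their final mismatches. Finally we apply this to the true trajectory.

\subsubsection{Consecutive Connecting Orbits}

Let $N\ge\tau+1$ and let $x_0,\dots,x_{N+\tau}\in\R^d$ be arbitrary. For $0\le n\le N$, let $y^n$ be the orbit with $y^n_n=x_n$ and $y^n_{n+\tau}=x_{n+\tau}$. For $0\le n<N$, define
\[
\delta^n=y^{n+1}-y^n,\qquad a_n=\delta^n_n=y^{n+1}_n-x_n,\qquad b_n=\delta^n_{n+\tau}=y^{n+1}_{n+\tau}-x_{n+\tau}.
\]
By Lemma~\ref{lem:two},
\begin{equation}\label{eq:slope}
\|\partial\delta^n_k\|\le\frac C\tau(\|a_n\|+\|b_n\|),\qquad n\le k<n+\tau.
\end{equation}
For $n<N-\tau$, the sum $\sum_{j=n+1}^{n+\tau}\delta^j=y^{n+\tau+1}-y^{n+1}$ vanishes at index $n+\tau+1$ and equals $a_{n+\tau}-b_n$ at index $n+\tau$. Thus, for every real $\mu$,
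\begin{equation}\label{eq:tele}
b_n=a_{n+\tau}+\sum_{j=n+1}^{n+\tau}\big(\mu\,\delta^j_{n+\tau+1}-\delta^j_{n+\tau}\big).
\end{equation}
Also $\partial x_k=a_k+\partial y^{k+1}_k$, so $\partial(x-y^n)_k=a_k+\sum_{j=n}^k\partial\delta^j_k$. For $n\le N-\tau$ and $n\le k<n+\tau$, Eq.~\ref{eq:slope} then gives
\begin{equation}\label{eq:gap}
\|\partial(x-y^n)_k\|\le\|a_k\|+\frac C\tau\sum_{j=n}^{n+\tau-1}(\|a_j\|+\|b_j\|).
\end{equation}

\begin{lemma}\label{lem:weighted}
There is $\gamma_0\in(0,1]$, absolute under (G) and depending only on $\epsilon$ under (C), such that the weights $\omega_n=e^{-\gamma_0n/\tau}$ satisfy
\[
\sum_{n=0}^{N-1}\omega_n\|b_n\|^2\le C\sum_{n=0}^{N-1}\omega_n\|a_n\|^2+C\sum_{n=N-\tau}^{N-1}\omega_n\|b_n\|^2.
\]
\end{lemma}

\subsubsection{Proof of Lemma~\ref{lem:weighted} for General Networks}

Fix $j$ and abbreviate $\delta_k=\delta^j_{j+k}$, $a=a_j$, $b=b_j$, $c=\partial\delta_0$ and $g_i=\partial^2\delta_i$. Then $\|g_i\|\le\|\delta_i\|/\tau^2$ and
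\begin{equation}\label{eq:duhamel}
\delta_k=a+kc+\sum_{i=1}^{k-1}(k-i)g_i.
\end{equation}
We claim that $\|\delta_k\|\le2\|a\|+\frac65k\|c\|$ for $0\le k\le\tau$. Suppose this holds below $k$. Since $\sum_i(k-i)\le k^2/2$ and $\sum_i(k-i)i\le k^3/6$, the sum in Eq.~\ref{eq:duhamel} has norm at most $\|a\|+\frac15k\|c\|$, and the claim follows by induction. At $k=\tau$, the same bound on the sum yields
\begin{equation}\label{eq:c}
\|c\|\le\frac5{4\tau}(\|b\|+2\|a\|).
\end{equation}
Choose $\mu=1-1/\tau$. For $0\le k<\tau$,
\[
\mu\delta_{k+1}-\delta_k=-\frac a\tau+\Big(1-\frac{k+1}\tau\Big)c+\sum_{i=1}^k\Big(1-\frac{k+1-i}\tau\Big)g_i.
\]
The coefficients of the $g_i$ lie in $[0,1]$, so
\[
\|\mu\delta_{k+1}-\delta_k\|\le\frac3\tau\|a\|+\chi_k\|c\|,\qquad\chi_k=1-\frac{k+1}\tau+\frac{3k(k+1)}{5\tau^2}.
\]
Here $0\le\chi_k\le2$ and $\sum_{k<\tau}\chi_k\le\tau/2+\tau/5$. Insert this bound and Eq.~\ref{eq:c} into Eq.~\ref{eq:tele}, and put $\nu_i=5\chi_{\tau-i}/(4\tau)$. For $n<N-\tau$ we get
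\[
\|b_n\|\le\sum_{i=1}^\tau\nu_i\|b_{n+i}\|+\|a_{n+\tau}\|+\frac8\tau\sum_{i=1}^\tau\|a_{n+i}\|,\qquad\sum_{i=1}^\tau\nu_i\le\frac78.
\]
Take the norm $(\sum_{n<N-\tau}\omega_n|\cdot|^2)^{1/2}$ of both sides. A shift by $i\le\tau$ costs at most a factor $e^{\gamma_0/2}$ and keeps the indices below $N$. For $\gamma_0=1/5$ we have $\frac78e^{\gamma_0/2}<1$. Adding the last $\tau$ terms to the left side and absorbing proves the lemma under (G). \qed

\subsubsection{Proof of Lemma~\ref{lem:weighted} for Conservative Networks}

Define the action $\cS_i^j(z)=\sum_{k=i}^{j-1}\big(\frac12\|\partial z_k\|^2-h^2U(z_k)\big)$. Let $j-i\le\tau+1$ and $u_i=u_j=0$. The first-order Taylor remainders of the potential terms total at most $\frac\kappa2\sum\|u_k\|^2$ in absolute value. By (C) and Wirtinger's inequality, this is at most $\frac{1-\epsilon}2\sum\|\partial u_k\|^2$. Hence
\begin{equation}\label{eq:convex}
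\frac\epsilon2\sum_{k=i}^{j-1}\|\partial u_k\|^2\le\cS_i^j(z+u)-\cS_i^j(z)-\sum_{i<k<j}\langle F(z_k)-\partial^2z_k,u_k\rangle\le\sum_{k=i}^{j-1}\|\partial u_k\|^2.
\end{equation}
Let $E_n=\cS_n^{n+\tau}(x)-\cS_n^{n+\tau}(y^n)$. The linear term in Eq.~\ref{eq:convex} vanishes at an orbit. Together with Eq.~\ref{eq:gap} and Cauchy--Schwarz, this gives
\begin{equation}\label{eq:excess}
0\le E_n\le C\sum_{j=n}^{n+\tau-1}(\|a_j\|^2+\|b_j\|^2),\qquad n\le N-\tau.
\end{equation}

On the window $[n,n+\tau+1]$, compare the paths
\[
z=(x_n,\,y^{n+1}_{n+1},\dots,y^{n+1}_{n+\tau+1}),\qquad z+u=(y^n_n,\dots,y^n_{n+\tau},\,x_{n+\tau+1}).
\]
They have the same endpoints. Their actions are $\cS_n^{n+\tau+1}(x)-E_{n+1}$ and $\cS_n^{n+\tau+1}(x)-E_n$, respectively. The vector $F(z_k)-\partial^2z_k$ equals $a_n$ at $k=n+1$ and vanishes at the other interior indices. The first and last differences of $u$ are $u_{n+1}$ and $b_n$. Thus Eq.~\ref{eq:convex} gives
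\begin{equation}\label{eq:mono}
E_{n+1}-E_n\ge\langle a_n,u_{n+1}\rangle+\frac\epsilon2\|u_{n+1}\|^2+\frac\epsilon2\|b_n\|^2\ge\frac\epsilon2\|b_n\|^2-\frac1{2\epsilon}\|a_n\|^2.
\end{equation}

Put $N'=N-\tau$. We sum by parts, using $E_n\ge0$ and $\omega_{n-1}-\omega_n\le\gamma_0\omega_{n-1}/\tau$:
\begin{align*}
\sum_{n=0}^{N'-1}\omega_n(E_{n+1}-E_n)&\le\omega_{N'-1}E_{N'}+\frac{\gamma_0}\tau\sum_{n=1}^{N'-1}\omega_{n-1}E_n\\
&\le C\sum_{j=N'}^{N-1}\omega_j(\|a_j\|^2+\|b_j\|^2)+C\gamma_0\sum_{j=0}^{N-1}\omega_j(\|a_j\|^2+\|b_j\|^2).
\end{align*}
The second line follows from Eq.~\ref{eq:excess}, because each $j$ lies in at most $\tau$ windows and $\omega_{n-1}\le e\,\omega_j$ within a window. Its constant does not depend on $\gamma_0\in(0,1]$. Bound the left side from below by Eq.~\ref{eq:mono}, choose $\gamma_0$ with $C\gamma_0\le\epsilon/4$, and absorb. \qed

\subsubsection{Application to the True Trajectory}

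Fix $|t|\le H/2$. Take $x_n=q(t+nh)$ and $N=\lfloor H/(2h)\rfloor\ge2\tau$, and write $p_n=p(t+nh)$ and $\ell_n=\ell(t+nh)$. Since $a_n=x_{n+1}-x_n-hp_{n+1}$, Taylor's formula and Lemma~\ref{lem:connect} give
\begin{equation}\label{eq:a}
\|a_n\|\le Ch(Mh+\ell_{n+1}).
\end{equation}
The sequence $x-y^{n+1}$ vanishes at $n+1$ and $n+\tau+1$. Between these indices it satisfies Lemma~\ref{lem:two} with $r=2Mh^2$, and its last difference is $b_n$. Hence $\|b_n\|\le ChMT$.

We use this bound for the last $\tau$ terms in Lemma~\ref{lem:weighted}. Note that $N/\tau\ge H/(2T)-1$ and that $\omega_n\ge1/e$ for $n\le\tau$. With $\gamma=\gamma_0/4$, we obtain
\begin{equation}\label{eq:X}
X:=\Big(\frac1\tau\sum_{n=0}^\tau(\|a_n\|^2+\|b_n\|^2)\Big)^{1/2}\le Ch\big(Mh+\bar\ell+MTe^{-\gamma H/T}\big),
\end{equation}
where $\bar\ell^{\,2}=\tau^{-1}\sum_{n<N}\omega_n\ell_{n+1}^2$, and we used $\tau^{-1}\sum_{n\ge0}\omega_n\le C$.

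Eq.~\ref{eq:tele} with $\mu=1$, followed by Eq.~\ref{eq:slope}, gives $\|b_0\|\le\|a_\tau\|+CX$. Finally, $\partial\delta^0_0=h(p_1-p_0)-h^2f_\theta(x_0)$. Apply Eq.~\ref{eq:slope} to this vector and divide by $h^2$:
\begin{equation}\label{eq:point}
\Big\|\frac{p_1-p_0}h-f_\theta(q(t))\Big\|\le\frac CT\big(Mh+\ell_1+\ell_{\tau+1}+\bar\ell\big)+CMe^{-\gamma H/T}.
\end{equation}
Each of the three loss terms is at most $C\cL$. \qed

\subsection{Proof of Proposition~\ref{pro:unique}}\label{app:unique}

Norms are Euclidean here and in Appendix~\ref{app:any}. We omit the time argument in norms of stationary processes.

\begin{lemma}\label{lem:action}
Let $f$ be continuous, and let $f_\theta=-\nabla U$ be $C^1$ and $\Lambda$-Lipschitz. Let the trajectory be stationary with states in a bounded set, and put $R(t)=Q(q(t),\dot q(t))-q(t+T)$. For every $T>0$,
\[
\|Kw\|_{L^2}^2\le\|\dot R\|_{L^2}^2+2\|R\|_{L^2}\|w\|_{L^2}+\Lambda\|R\|_{L^2}^2.
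\]
\end{lemma}

\begin{proof}
For the exact learned solution $y$ from $(x,v)$, let $P=\dot y(T)$ and $S=\int_0^T(\frac12\|\dot y\|^2-U(y))$. The first variation formula, energy conservation, and the invariance of a vector field under its own flow give
\[
dS=\langle P,dQ\rangle-\langle v,dx\rangle,\qquad\tfrac12\|P\|^2+U(Q)=\tfrac12\|v\|^2+U(x),\qquad\frac{\partial Q}{\partial x}v+Kf_\theta(x)=P.
\]
Evaluate $Q,P,S,K$ at $(q(t),\dot q(t))$, and let dots denote derivatives in $t$. Then $\dot Q=P-Kw$ and $\dot S=\langle P,\dot Q\rangle-\|\dot q\|^2$. Expanding $\|\dot Q-P\|^2$ yields
\[
\tfrac12\|Kw\|^2=\big(\tfrac12\|\dot Q\|^2-U(Q)\big)-\big(\tfrac12\|\dot q\|^2-U(q)\big)-\dot S.
\]
A bounded derivative of a bounded stationary process has mean zero. With $q_T=q(\cdot+T)$, this gives $\E\dot S=0$ and $\E\langle\dot R,\dot q_T\rangle=-\E\langle R,f(q_T)\rangle$. By stationarity we may also replace $q$ by $q_T$ in the mean of the second bracket. Since $Q=q_T+R$,
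\[
\tfrac12\E\|Kw\|^2=\E\big[\tfrac12\|\dot R\|^2-\langle R,f(q_T)\rangle+U(q_T)-U(q_T+R)\big].
\]
Now use $U(q_T)-U(q_T+R)\le\langle R,f_\theta(q_T)\rangle+\frac\Lambda2\|R\|^2$ and Cauchy--Schwarz.
\end{proof}

The true flow preserves volume, so a uniformly distributed initial state in $Z$ generates a stationary trajectory. Here $R=0$. By the lemma, $K(f_\theta-f)$ vanishes almost everywhere on $Z$, and by continuity it vanishes on all of $Z$. If $U$ is analytic, so is $\det K$ on $\R^{2d}$. When it is not identically zero, it is nonzero on a dense set, and continuity gives $f_\theta=f$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Part (a)}
Let $\eta=p-\dot q$, so that $\|\eta\|\le C\cL$. The quotient $(\dot q(t+h)-\dot q(t))/h$ differs from $f(q(t))$ by at most $Jh/2$. By Proposition~\ref{pro:key}, for $|t|\le H/2$,
\begin{equation}\label{eq:split}
w(t)=\frac{\eta(t+h)-\eta(t)}h+\psi(t),\qquad\|\psi(t)\|\le CD.
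\end{equation}
The integral of the quotient over $[t_1,t_2]$ is $h^{-1}\int_{t_2}^{t_2+h}\eta-h^{-1}\int_{t_1}^{t_1+h}\eta$. Its norm is at most $C\cL$, which proves (a).

For (b) and (c), compose $w$ with a linear functional of norm one that takes the value $\|w(0)\|$ at $w(0)$. We may therefore assume that $w$ is real valued. We may also assume $\cL,B>0$, by replacing them with larger numbers and passing to the limit.

\paragraph{Part (b)}
Let $W$ be the Taylor polynomial of $w$ at $0$ of degree $m$. For $0<\sigma\le T$, we have $|w-W|\le B\sigma^s$ on $[0,\sigma]$. The quantity $\sup_{I\subset[0,1]}|\int_IW|$ is a norm on the polynomials of degree at most $m$. Equivalence of norms, rescaling and (a) give
\[
|w(0)|=|W(0)|\le\frac{C_s}\sigma\sup_{I\subset[0,\sigma]}\Big|\int_IW\Big|\le C_s\Big(\frac\cL\sigma+D+B\sigma^s\Big).
\]
Choose $\sigma=\min\{T,(\cL/B)^{1/(s+1)}\}$ and recall that $\cL/T\le D$.

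\paragraph{Part (c)}
The Taylor polynomial $W$ of degree $n$ satisfies $|w-W|\le B2^{-n}$ on $[-\rho/2,\rho/2]$. The function $\Gamma(\vartheta)=\sin\vartheta\;W(\frac\rho2\cos\vartheta)$ is a trigonometric polynomial of degree at most $n+1$. Let $|\Gamma|$ attain its maximum $A$ at $\vartheta_0$. By Bernstein's inequality $|\Gamma'|\le(n+1)A$, so
\[
\frac A{2(n+1)}\le\Big|\int_{\vartheta_0}^{\vartheta_0+1/(n+1)}\Gamma\Big|=\frac2\rho\Big|\int_IW\Big|\le\frac{C\cL}\rho+\frac{CD+B2^{-n}}{n+1}.
\]
Here $I\subset[-\rho/2,\rho/2]$ comes from the substitution $t=\frac\rho2\cos\vartheta$ and has length at most $\rho/(2(n+1))$. Since $|w(0)|=|\Gamma(\pi/2)|\le A$, the choice $n=\lceil\log_2(e+B\rho/\cL)\rceil$ proves (c).

\paragraph{Stationary trajectories}
Each of $\eta(t)$, $\ell_1$, $\ell_{\tau+1}$ and $\bar\ell$ has $L^2$ norm at most $C\cL_2$. Take $L^2$ norms in Eq.~\ref{eq:point} and let $H\to\infty$. Then Eq.~\ref{eq:split} holds with the corresponding $L^2$ bounds, and Minkowski's inequality gives (a). The proofs of (b) and (c) apply to $w$ as a function with values in the normed space $L^2$, using a norming functional on that space. \qed

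\subsection{Proof of Theorem~\ref{thm:any}}\label{app:any}

Constants in this proof may depend on the quantities listed in the theorem. By the discrete Gr\"onwall inequality, all rollouts from $Z$ stay in a compact set independent of $\tau$. Their derivatives with respect to the initial state, of order at most $s+1$, solve the linearized scheme with forcing built from lower derivatives. Induction and the same inequality bound these derivatives uniformly in $\tau$.

The rollout and its first derivative together form the scheme in Eq.~\ref{eq:euler} for the system $\ddot y=f_\theta(y)$, $\ddot Y=f_\theta'(y)Y$. This system has a $C^1$ right side, so its local error is $O(h^2)$ and its global error is $O(h)$. Hence $\hat Q-Q$ and its first derivative are $O(h)$ on $Z$.

Let $\hat R(t)=\hat Q(q(t),\dot q(t))-q(t+T)$. This process is stationary, and its derivatives of order $0,\dots,s+1$ are bounded uniformly in $\tau$. Also $\|\hat R\|_{L^2}=T\cL_2$, so $\cL_2$ is bounded. For $1\le j\le s$, stationarity gives
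\[
\|\hat R^{(j)}\|_{L^2}^2=-\E\langle\hat R^{(j-1)},\hat R^{(j+1)}\rangle\le\|\hat R^{(j-1)}\|_{L^2}\|\hat R^{(j+1)}\|_{L^2}.
\]
By this log-convexity, $\|\hat R^{(1)}\|_{L^2}\le C'\cL_2^{s/(s+1)}$. Put $\varepsilon=h+\cL_2^{s/(s+1)}$. The comparison of $\hat Q$ with $Q$ now gives $\|R\|_{L^2}+\|\dot R\|_{L^2}\le C'\varepsilon$. Lemma~\ref{lem:action} and the bound on $K^{-1}$ yield $\|w\|_{L^2}^2\le C'(\varepsilon^2+\varepsilon\|w\|_{L^2})$, and therefore $\|w\|_{L^2}\le C'\varepsilon$. \qed

\subsection{Proof of Corollary~\ref{cor:traj}}\label{app:traj}

Use the notation of Appendix~\ref{app:key} with $t=0$, and let $0\le k<\tau$. Lemma~\ref{lem:two} gives $\|\partial(\hat x-y^0)_k\|\le Ch\cL$, and Eq.~\ref{eq:gap} gives $\|\partial(x-y^0)_k\|\le\|a_k\|+CX$. By Eqs.~\ref{eq:a} and~\ref{eq:X},
\[
\|\partial(\hat x-x)_k\|\le Ch\big(Mh+\cL+MTe^{-\gamma H/T}\big).
\]
Summing over $k$ bounds the positions. For the velocities, use $\hat v_{k+1}=\partial\hat x_k/h$ and $\|\partial x_k/h-\dot q((k+1)h)\|\le Mh/2$. \qed

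\subsection{Proof of Proposition~\ref{pro:lower}}\label{app:lower}

We give one example for each term. The one with the largest error proves the proposition. A constant network satisfies both (G) and (C). Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors.

\paragraph{Step term}
Take $f=M\mathbf e_1$ and $f_\theta=\frac\tau{\tau+1}f$. For every state and every $T$,
\[
\hat Q(x,v)=x+Tv+\tfrac12\tau(\tau+1)h^2f_\theta=x+Tv+\tfrac12T^2f.
\]
So the loss is zero, while $w$ is constant with norm $M/(\tau+1)\ge M\dt/(2T)$.

\medskip
For the other two terms, let $T=1$, $f_\theta=0$ and $f(x)=\varphi(x_1)\mathbf e_2$. The loss at a state $(x,v)$ is
\begin{equation}\label{eq:ramp}
\Big|\int_0^1(1-u)\,\varphi(x_1+uv_1)\,du\Big|.
\end{equation}
We use a trajectory with $q_1(t)=t$, so that $w(t)=-\varphi(t)\mathbf e_2$. It can be taken as an integral curve of the velocity field $\mathbf e_1+(\int_0^{x_1}\varphi)\,\mathbf e_2$. All integral curves of this field solve $\ddot q=f(q)$ and have $v_1=1$, so the loss bounds below hold on every real tube.

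\paragraph{Loss term}
Take $\varphi(t)=A\cos\xi t$ with $A=L\xi/4$. Integration by parts bounds Eq.~\ref{eq:ramp} by $2A/(\xi v_1)$, which is at most $L$ whenever $v_1\ge1/2$.

For (b), choose $\xi=L^{-1/(s+1)}\ge1$. Then $A\le A\xi\le A\xi^s=1/4$, and the H\"older constant of $\varphi^{(m)}$ is at most $2A\xi^s\le1$. The error is $A=\frac14L^{s/(s+1)}$.

For (c), choose $\xi=\frac12\log(e/L)$. For all $k\ge0$ we have $\sup|\varphi^{(k)}|/k!\le Ae^\xi\le Le^{2\xi}/4<1$. The error is $A=\frac18L\log(e/L)$.

\paragraph{Horizon term}
The entire function
\[
\int_0^1(1-u)e^{\lambda u}\,du=\frac{e^\lambda-1-\lambda}{\lambda^2}
\]
has order one and is not the exponential of an affine function. By Hadamard's theorem it has a zero $\lambda$, and $\lambda\ne0$. This zero satisfies $\int_0^1e^{\lambda u}du=1$, which forces $\beta:=\operatorname{Re}\lambda>0$.

Take $\varphi(t)=A\operatorname{Re}e^{\lambda t}$ with $A=ce^{-\beta(H+1)}$. Then Eq.~\ref{eq:ramp} vanishes whenever $v_1=1$. On $[-H,H+1]$ we have $|\varphi^{(k)}|\le c|\lambda|^k\le ce^{|\lambda|}k!$. So all hypotheses hold for a small $c>0$, which depends only on $s$ in case (b) and is absolute in case (c). The error is $A$, for every $\tau$. Rescaling time gives the same example at any lag. \qed

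\subsection{Proof of Proposition~\ref{pro:threshold}}\label{app:threshold}

\paragraph{Case (i)}
Take $f(x)=-9\pi^2x$, $q(t)=\cos(3\pi t)\mathbf e_1$ and $f_\theta(x)=-\Lambda_\tau x$. Orbits satisfy $y_{k+1}+y_{k-1}=2\cos(\frac\pi{\tau+1})y_k$, so $y_\tau=-y_{-1}$ and $\hat Q(x,v)=-x+hv$. Since $q(t+1)=-q(t)$, we get $\ell(t)\le3\pi h$. On the other hand, $\|w(0)\|=9\pi^2-\Lambda_\tau\ge8\pi^2$.

\paragraph{Case (ii)}
Identify a coordinate plane with $\mathbb C$, and let both fields vanish in the other coordinates. Take $f(x)=-\xi^2x$, $q(t)=e^{i\xi t}$ and $f_\theta(x)=-\zeta^2x$, with $\xi=2\pi k+\pi/2$ for an integer $k$ and $\zeta\in\mathbb C$. The exact learned flow sends $(q,\dot q)$ to the position $(\cos\zeta+i\xi\sin\zeta/\zeta)\,q$, while $q(t+1)=iq(t)$. These agree if
\[
\Psi(\zeta,1/\xi)=0,\qquad\text{where }\Psi(\zeta,u)=u(\cos\zeta-i)+i\,\frac{\sin\zeta}\zeta.
\]
At $(\pi,0)$ we have $\Psi=0$, $\Psi_\zeta=-i/\pi$ and $\Psi_u=-1-i$. The implicit function theorem gives a solution
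\[
\zeta=\pi-\frac{\pi(1-i)}\xi+O(\xi^{-2}).
\]
Fix $k$ so large that $|\zeta|<\pi$ and $\zeta^2\notin\R$. Then $\Lambda=|\zeta|^2<\pi^2$, the field $f_\theta$ is not a gradient, and $\|w(0)\|=|\xi^2-\zeta^2|>0$. The exact learned flow has zero position error, so the convergence of Eq.~\ref{eq:euler} gives $\sup_t\ell(t)=O(\dt)$. \qed

\end{document}
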